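# An Arcsine Exponent for Evaluating Permanent Node Dropout from Transient Dropouts in Factored Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies policy evaluation for a factored Markov decision process (MDP) that is about to lose an agent. Fiscko, Kar, and Sinopoli state a confidence bound for this problem that uses only pre-dropout data and does not depend on the size of the remaining system. We show that no bound of this kind is possible, and determine how much additional data restores one. The controller may trigger transient dropouts, each of which marginalizes the agent for one step. We assume that this operation preserves the stationary distribution, and that the initial distribution has bounded χ²-divergence from stationarity. If the dropout probability per step is capped at ρ < 1, the best on-policy error from n trajectories, in the worst case over horizons and numbers of agents, is $n^{-\frac1\pi\arcsin\frac{\rho}{2-\rho}}$ up to a factor of order $\sqrt{\ln n}$. If instead the number of dropouts per trajectory is capped, then $\Theta(\ln(1/\epsilon)/\sqrt{1-\gamma})$ dropouts are necessary and sufficient for a size-independent guarantee of small on-policy error ε at discount γ ≥ 1/2. The lower bounds allow adaptive experiments. Examples show that neither assumption can simply be removed from the first result.

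## I. Introduction

A factored MDP describes a multi-agent system through the local transitions of its agents [3]. When one agent leaves for good, the controller faces a new MDP, and would like to know the value of a policy there in advance.

Fiscko, Kar, and Sinopoli [1] model the departure by marginalizing the agent out of the transition kernel. They estimate a pre-dropout value by importance sampling (IS) and average it over the initial substate of the departing agent. For rewards in [0,1], their bound has statistical error of order $n^{-1/2}$, however many agents remain. The approach is extended to random dropout in [2].

This method marginalizes once, whereas the post-dropout system marginalizes at every step. Section III shows that the two give different values. We therefore ask how often the agent must be marginalized in the data before a size-independent bound becomes possible. In other words, how well do short failures predict a permanent one?

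One could treat a short failure as an action and apply IS to it. For partially observed processes, Hu and Wager [4] show that truncated IS is minimax under mixing and overlap assumptions alone, with an exponent that vanishes as the mixing time grows. One could also extrapolate in the treatment probability, which Cortez, Eichhorn, and Yu [5] do for outcomes that are low-degree polynomials. We assume neither fast mixing nor low degree. We use the fact that marginalization is an orthogonal projection; see [17] for marginalized chains as conditional expectations.

Under the assumptions of Section II, the results are as follows.

- **Limited rate.** Let $\omega=\frac2\pi\arcsin\frac{\rho}{2-\rho}$. An explicit estimator has on-policy error $O(n^{-\omega/2})$, independently of the horizon, mixing time, and system size (Theorem 1). At long horizons, no adaptive experiment improves on this by more than $O(\sqrt{\ln n})$ (Theorem 2).
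- **Limited budget.** The number of transient dropouts needed per trajectory grows as the square root of the horizon. We also find its exact leading constant as the error tends to zero (Theorem 3).

Several tools are borrowed. Estimation by analytic continuation was developed for population recovery [6]–[8], and our use of dilation to control Taylor coefficients follows [7]. The role of harmonic measure in continuation is classical [9]. Theorem 3 builds on approximate inclusion–exclusion [10]–[13] and its dual, bounded indistinguishability [14]. Here the projections need not commute; a related square-root law appears in quantum query complexity [15]. Hiding structure in states that never repeat is a familiar lower-bound device [16].

Section II gives the model, and Section III constructs the estimator. Section IV proves the upper and lower bounds, and Section V examines the assumptions.

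## II. Problem Setup

### A. Preliminaries

The system $\mathcal M$ has $N$ agents with finite state and action spaces. Its kernel
$$P(s'|s,\alpha)=\prod_iP(s_i'|s,\alpha_i)$$
is unknown, and its discount factor is $\gamma\in(0,1)$. Write $s=(x,z)$, where $z$ is the substate of agent $N$ and $x$ collects the others. A known behavior policy $\pi_{\rm b}$ controls the system, and $\pi_N$ is its factor for agent $N$.

**Assumption 1.** Under $\pi_{\rm b}$ the chain is irreducible and aperiodic.

Let $\mu$ be the stationary distribution and $\bar\mu$ its marginal on $x$.

### B. Dropout

After agent $N$ leaves, the new system $\mathcal M^-$ has kernel
$$
\bar P(x'|x,\alpha^-)=\sum_z\nu(z|x)\,P(x'|x,z,\alpha^-). \tag{1}
$$
Marginalization is written in [1] both in this joint form and agent by agent. The forms agree when only one remaining agent reads $z$, as in every system constructed below.

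**Assumption 2.** The marginalizing distribution is $\nu(z|x)=\mu(z|x)$.

This holds for every system if marginalization means conditional expectation under $\mu$. If $\nu$ is the unconditional stationary distribution of $z$, as described in [1], it requires $x$ and $z$ to be independent under $\mu$. The hard systems of Section IV have uniform $\mu$, so their lower bounds hold under both conventions.

Fix a target policy $\phi(\alpha^-|x)$, a reward $\bar r(x,\alpha^-)\in[0,1]$, and an initial distribution $d$, all known. Let $r(x)$ be the mean reward under $\phi$. The goal is the normalized post-dropout value
$$
J=(1-\gamma)\,\mathbb E_{\mathcal M^-,\phi}\Big[\sum_{t\ge0}\gamma^tr(x_t)\Big],\qquad x_0\sim d .
$$

**Assumption 3.** $\sum_x d(x)^2/\bar\mu(x)\le C$ for a known $C$.

As in [1], extend $\phi$ to $\mathcal M$ by $\phi'=\phi\,\pi_N$.

**Assumption 4.** $\phi'\le W\pi_{\rm b}$ for some $W\ge1$ with $\gamma W<1$.

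This keeps IS returns bounded. Put $\Lambda=(1-\gamma)/(1-\gamma W)$. The on-policy case is $W=\Lambda=1$.

Let $\mathcal C$ be the class of on-policy problems, with any number of agents, that satisfy Assumptions 1–3 with $C=8$.

### C. Dataset

Each trajectory starts from $x\sim d$ and $z\sim\nu(\cdot|x)$, and its actions follow $\pi_{\rm b}$. We add one operation to the model of [1].

**Definition 1.** A *transient dropout* replaces $z$ by a fresh draw from $\nu(\cdot|x)$ at the beginning of a step. The step then proceeds normally.

For that step, the remaining agents face the marginalized agent of (1).

**Definition 2.** An *experiment* chooses at each step the probability of a transient dropout, and decides when to start a new trajectory. It observes all states, actions, and redraws, and its choices may depend on the whole past. Its *length* is its total number of time steps. It has *rate* $\rho$ if every chosen probability is at most $\rho$. It has *budget* $k$ if no trajectory contains more than $k$ transient dropouts.

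The setting of [1] is $\rho=0$, or equivalently $k=0$.

## III. Method

Work in complex $L^2(\mu)$. Let $\mathsf P$ be the transition operator of $\mathcal M$ under $\phi'$, and let $\Pi$ be conditional expectation given $x$. With $u=d/\bar\mu$ and $M_\lambda=\Pi+\lambda(I-\Pi)$, define
$$
f_t(\lambda)=\mathbb E_\mu\big[u\cdot(M_\lambda\mathsf P)^tr\big],\qquad f(\lambda)=(1-\gamma)\sum_{t\ge0}\gamma^tf_t(\lambda).
$$

**Lemma 1.** Let Assumptions 1–4 hold. Then $f(1-p)$ is the normalized value of $\phi'$ when transient dropouts occur independently with probability $p$, and $f(0)=J$. The function $f$ is analytic near the closed unit disk. On that disk,
$$|f_t|\le W^t\sqrt C,\qquad |f|\le\Lambda\sqrt C .$$

*Proof.* The initial distribution is $u\mu$. The operator $M_{1-p}=(1-p)I+p\Pi$ redraws $z$ with probability $p$. On functions of $x$, the operator $\Pi\mathsf P$ is the transition operator of $\mathcal M^-$ under $\phi$. This proves the claims about values.

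Since $\Pi$ is an orthogonal projection, $\|M_\lambda\|\le\max\{1,|\lambda|\}$. The behavior operator is a contraction on $L^2(\mu)$, and $\mathsf P$ is entrywise at most $W$ times that operator. Hence $\|\mathsf P\|\le W$. Finally, $\|u\|\le\sqrt C$ and $\|r\|\le1$. The bounds follow, and the series converges locally uniformly for $|\lambda|<1/(\gamma W)$. ∎

### A. Limitations of a Single Marginalization

The estimator of [1] targets $f(1)$. Lemma 1 of [1] and Theorem 1 of [2] amount to the identity $f(1)=f(0)$, which can fail with two agents.

Let $x,z\in\{\pm1\}$, with a single action and reward $(1+x)/2$. Given $(x,z)$, draw $x'$ and $z'$ independently with means $\eta z$ and $\eta x$, where $0<\eta<1$. The systems before and after dropout are ergodic, and $\mu$ is uniform.

Start from $x_0=1$. After dropout, $x_t$ is a fair sign for all $t\ge1$. Before dropout, with $z_0$ uniform, $\mathbb Ex_t$ is $\eta^t$ for even $t$ and zero for odd $t$. Therefore
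$$
f(1)-f(0)=\frac{(1-\gamma)\gamma^2\eta^2}{2(1-\gamma^2\eta^2)}>0 .
$$
This bias persists with unlimited data, so Theorem 1 of [1] does not hold as stated.

### B. Extrapolated Policy Importance Sampling

An experiment of rate $\rho\in(0,1)$ can sample $f$ on $[1-\rho,1]$. To do so, draw $\tau$ with $\Pr(\tau=t)=(1-\gamma W)(\gamma W)^t$ for $t\ge0$. Run a trajectory to time $\tau$ with dropout probability $p\le\rho$, and record
$$
G=\Lambda\,r(x_\tau)\prod_{t<\tau}\frac{\phi'(\alpha_t|s_t)}{W\pi_{\rm b}(\alpha_t|s_t)} .
$$
Here $s_t$ is the state after any redraw. Then $0\le G\le\Lambda$, and a change of measure gives $\mathbb EG=f(1-p)$.

It remains to continue $f$ to zero. Set
$$
a=\frac{\rho}{2-\rho},\qquad \theta=\arccos a,\qquad \omega=1-\frac{2\theta}{\pi}=\frac2\pi\arcsin a, \tag{2}
$$
and, for real $y$,
$$
D_0(y)=\frac{\sin2\theta}{\pi(\cosh2y-\cos2\theta)},\qquad D_1(y)=\frac{\sin2\theta}{\pi(\cosh2y+\cos2\theta)} .
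$$
These are the Poisson kernels at $i\theta$ for the lower and upper edges of the strip $0<\operatorname{Im}y<\pi/2$. Their integrals are $\omega$ and $1-\omega$.

For $j=1,\dots,n$, independently draw $y_j$ with density $D_0/\omega$. Collect a return $G_j$ at dropout probability
$$p_j=\frac{2a}{a+\cosh y_j}\le\rho .$$
Given $B>0$, let $\Omega=\frac2\pi\ln B$ and output
$$
\hat J=\frac{\omega B^{1-\omega}}{n}\sum_{j=1}^n\cos(\Omega y_j)\,G_j . \tag{3}
$$

## IV. Analysis

### A. Policy Evaluation

**Theorem 1.** Let Assumptions 1–4 hold, and let $\rho,\beta\in(0,1)$. Put $\epsilon_n=\sqrt{2\ln(2/\beta)/n}$ and $B=\sqrt C/\epsilon_n$. With probability at least $1-\beta$,
$$
|\hat J-J|\le\Lambda\,C^{(1-\omega)/2}\left(\frac{2\ln(2/\beta)}{n}\right)^{\omega/2}.
$$

For example, $\rho=2/3$ gives the rate $n^{-1/6}$. The exponent tends to $1/2$ as $\rho\to1$, and is asymptotic to $\rho/(2\pi)$ as $\rho\to0$. On-policy, the experiment has mean length $n/(1-\gamma)$. By Chebyshev's inequality, it exceeds twice that length with probability at most $1/n$.

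*Proof.* On the closed strip we have $\operatorname{Re}\cosh y\ge0$. Thus
$$\lambda(y)=\frac{\cosh y-a}{\cosh y+a}$$
lies in the closed unit disk. By Lemma 1, $F=f\circ\lambda$ is analytic on the strip and bounded by $\Lambda\sqrt C$. Moreover, $F(i\theta)=J$ and $\mathbb E[G_j|y_j]=F(y_j)$.

Apply the Poisson formula to the bounded analytic function $F(y)e^{i\Omega(y-i\theta)}$:
$$
J=B^{1-\omega}\int_{\mathbb R} D_0(y)F(y)e^{i\Omega y}dy+B^{-\omega}\int_{\mathbb R} D_1(y)F(y+\tfrac{i\pi}2)e^{i\Omega y}dy .
$$
The real part of the first term is $\mathbb E\hat J$. Hence the bias is at most $(1-\omega)B^{-\omega}\Lambda\sqrt C$.

By Hoeffding's inequality, $|\hat J-\mathbb E\hat J|\le\omega B^{1-\omega}\Lambda\epsilon_n$ with probability at least $1-\beta$. For the stated $B$, the two bounds sum to $\Lambda C^{(1-\omega)/2}\epsilon_n^\omega$. ∎

### B. A Family of Hard Systems

Both lower bounds use one construction. Fix integers $H,m\ge1$, and let $L$ be the least power of two greater than $H$. There is a single action, and the state consists of:

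- a clock $c\in\{0,\dots,4L-1\}$, written in binary;
- a tag $w\in\{0,1\}^m$;
- an output $v\in\{\pm1\}$, which earns reward $(1+v)/2$;
- the departing agent $z\in\{\pm1\}$.

Each bit is one agent, so $N=m+\log_2L+4$. A system is specified by a table. Its row for tag $w$ contains a set $A(w)\subseteq\{0,\dots,H\}$ and signs $h_0(w),\dots,h_H(w)$.

If $c\le L-2$ or $c=4L-1$, the next clock value is uniform on $\{0,\dots,L-1\}$. Otherwise the clock advances by one. When $c=4L-1$, the variables $w,v,z$ are redrawn uniformly. When $c=L+t$ with $0\le t\le H$, the output becomes
$$
v'=v\,h_t(w)\,z^{\mathbf 1[t\in A(w)]}. \tag{4}
$$
Nothing else changes. Let $d$ be uniform on $\{c<L,\ v=1\}$.

The next bits are independent given the state, so the kernel is factored. The clock kernel is doubly stochastic, and each update of $(w,v,z)$ preserves the uniform distribution. Thus $\mu$ is uniform and $C=8$.

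Every state leads to the redraw at $c=4L-1$, from which every state is reachable. There are self-loops at $c=0$. Both facts remain true after dropout, so $\mathcal M$ and $\mathcal M^-$ are ergodic and the system belongs to $\mathcal C$.

Call the $H+1$ consecutive updates (4) a *pass*. Its *input* is the sequence $\mathbf z=(z_0,\dots,z_H)$ of values of $z$ at those updates. The input changes sign only through transient dropouts.

For $\psi:\{\pm1\}^{H+1}\to\mathbb R$, write $\psi(\mathbf z)=\sum_A\hat\psi(A)\prod_{t\in A}z_t$. Also put
$$
\kappa_H=\frac{\gamma^{H+2}(1-\gamma^{2H})}{1+2H(1-\gamma)} .
$$

**Lemma 2.** Suppose that $\sum_A|\hat\psi(A)|\le1$, that $\hat\psi(\emptyset)>0$, and that $|\psi|\le\delta\le1/2$ on a set $\mathcal Z$. Put $\epsilon=\kappa_H\hat\psi(\emptyset)/4$. Consider an experiment of length at most $T$, where
$$T\delta^2\le H/100,\qquad 2^m\ge\max\{50T^2,\,25/\epsilon^2\}.$$
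Suppose that for every table, with probability at least $0.99$, all completed passes have input in $\mathcal Z$. Then every estimator has error at least $\epsilon$ with probability at least $1/3$ for some table.

*Proof.* The bound on $\hat\psi$ lets us choose a random set $A$ and a random sign $\sigma$ such that
$$\mathbb E[\sigma\mathbf 1[A=A']]=\hat\psi(A')\quad\text{for all }A'.$$
For $b\in\{\pm1\}$, define a prior with independent rows. In each row, draw $(A,\sigma)$, draw independent fair signs $h_0,\dots,h_{H-1}$, and choose $h_H$ so that $\prod_th_t=b\sigma$.

*The values are separated.* In $\mathcal M^-$ the input of a pass is uniform. Before the first pass, $v=1$. During that pass, $v$ has prior mean zero. After the first redraw of $v$, its mean is zero for every table.

Between the end of the first pass and that redraw, $v=b\sigma\prod_{t\in A}z_t$, whose prior mean is $b\hat\psi(\emptyset)$. This stretch lasts at least $2H$ steps. It begins at time $\tau_0+H+1$, where the hitting time $\tau_0$ of $c=L$ is geometric with
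$$\mathbb E\gamma^{\tau_0}=\frac{\gamma}{\gamma+L(1-\gamma)} .$$
Since $L\le2H$, the stretch has normalized discounted weight at least $\kappa_H$. The two prior means of $J$ therefore differ by at least $\kappa_H\hat\psi(\emptyset)=4\epsilon$.

Given the initial tag, the value depends only on that tag's row. So $J$ is an average of $2^m$ independent variables in $[0,1]$. By Chebyshev's inequality, it differs from its prior mean by less than $\epsilon$ with probability at least $0.99$.

*The observations are close.* Each drawn tag serves at most one pass. At most $T$ tags are drawn, so a repeat has probability at most $0.01$.

Consider a pass with a new tag. For $t<H$, the factor $h_t$ makes the observed multiplier in (4) a fair sign, independent of $(A,\sigma)$ and of the past. Thus $(A,\sigma)$ stays independent of all observations until the last update, however the dropouts are scheduled. The product of all $H+1$ multipliers is then a sign with conditional mean $b\psi(\mathbf z)$.

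Define an ideal process in which every pass behaves this way, except that the mean is zero when $\mathbf z\notin\mathcal Z$. It can be coupled with the real process until a tag repeats or an input leaves $\mathcal Z$. The two are therefore within $0.02$ in total variation.

The ideal processes for $b=\pm1$ differ only at the last updates of at most $T/H$ passes. Each such update contributes at most $\delta\ln\frac{1+\delta}{1-\delta}\le3\delta^2$ to their Kullback–Leibler divergence, which is thus at most $0.03$. By Pinsker's inequality, the real observations under the two priors are within $0.04+\sqrt{0.015}<0.17$ in total variation.

Every test for $b$ consequently has average error at least $0.415$. Compare the estimate with the midpoint of the two prior means. This test is correct unless the estimate is at least $\epsilon$ from $J$, or $J$ is at least $\epsilon$ from its prior mean. The first event must therefore have average probability at least $0.405$. ∎

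### C. Limited Dropout Rate

**Theorem 2.** For each $\rho\in[0,1)$ there are $c_\rho>0$ and $n_\rho$ with the following property. Let $n\ge n_\rho$ and $1/(1-\gamma)\ge4\ln^3n$. For every experiment of rate $\rho$ and length at most $n/(1-\gamma)$, and every estimator $\hat J$, some system in $\mathcal C$ satisfies
$$
\Pr\left(|\hat J-J|\ge c_\rho\frac{n^{-\omega/2}}{\sqrt{\ln n}}\right)\ge\frac13 .
$$
The system has $O(\ln\frac n{1-\gamma})$ binary agents and a uniform stationary distribution.

The exponent of Theorem 1 is therefore optimal. It cannot be improved by feedback, by long trajectories, by fitting a model, or by exact knowledge of $\mu$.

*Proof.* Put $H=\lceil1/(1-\gamma)\rceil$, $T=nH$, $\Delta=1/\ln n$, and $\delta=1/(10\sqrt n)$. Take $n$ large enough that $\rho'=\rho+2\Delta<1$, and define $a',\theta',\omega'$ from $\rho'$ by (2). Choose $\Omega>0$ with $e^{\Omega\pi/2}=\sqrt\Delta/\delta$.

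*An extremal function.* The map $\cosh$ sends the strip $|\operatorname{Im}y|<\pi/2$ onto the right half-plane and identifies only $y$ with $-y$. Since $\cos(\Omega y)$ is even, the rule
$$
\Phi(\lambda)=\cos(\Omega y),\qquad \cosh y=a'\,\frac{1+\lambda}{1-\lambda},
$$
defines an analytic function on the open unit disk. The singularity corresponding to $y=0$ is removable. This function has three properties:

1. $|\Phi|\le e^{\Omega\pi/2}$ on the disk.
2. On $[1-\rho',1)$, $y$ is real, so $-1\le\Phi\le1$.
3. On $(-1,1-\rho']$, $\Phi(\lambda)=\cosh\big(\Omega\arccos(a'\frac{1+\lambda}{1-\lambda})\big)$, which is decreasing and at least 1.

Let $g(\lambda)=\delta\,\Phi((1-\Delta)\lambda)=\sum_jg_j\lambda^j$. Parseval's identity, the Cauchy–Schwarz inequality, and property 1 give
$$
\sum_j|g_j|\le\delta e^{\Omega\pi/2}\Big(\sum_j(1-\Delta)^{2j}\Big)^{1/2}\le1 .
$$
Define
$$\psi(\mathbf z)=g(\zeta),\qquad \zeta=\frac1H\sum_{t=1}^Hz_{t-1}z_t .$$
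Every power of $\zeta$ is a convex combination of monomials, so $\sum_A|\hat\psi(A)|\le1$.

*The function is small on the data.* Let $\mathcal Z=\{\zeta\ge1-\rho-\Delta\}$. On this set $(1-\Delta)\zeta\ge1-\rho'$, so $|\psi|\le\delta$ by property 2.

At any step, a transient dropout changes $z$ with conditional probability at most $\rho/2$. An input outside $\mathcal Z$ requires more than $(\rho+\Delta)H/2$ such changes in $H$ consecutive steps. By the Azuma–Hoeffding inequality and a union bound, the probability that this ever happens is at most
$$
nHe^{-H\Delta^2/2}\le\frac{4\ln^3n}{n},
$$
where we used $H\ge4\ln^3n$. This is below $0.01$ for large $n$.

*The function is large after dropout.* For uniform $\mathbf z$, we have $\Pr(\zeta\le0)\ge1/2$. Properties 2 and 3 give $\hat\psi(\emptyset)\ge(g(0)-\delta)/2$. Furthermore,
$$
g(0)=\delta\cosh(\Omega\theta')\ge\tfrac12\,\delta^{\omega'}\Delta^{(1-\omega')/2}\ge\frac{n^{-\omega'/2}}{20\sqrt{\ln n}} .
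$$
Since $\rho<1$, we have $\omega<1$ and $\omega'=\omega+O_\rho(1/\ln n)$. Hence $n^{-\omega'/2}$ is at least a constant times $n^{-\omega/2}$, and $\delta\le g(0)/2$ for large $n$.

Finally, $\kappa_H$ is bounded below by a positive absolute constant, and $T\delta^2=H/100$. Lemma 2 applies with $m=O(\ln T)$ and gives the claim. ∎

### D. Limited Dropout Budget

An operator may prefer to cap the number of failures in each run.

**Definition 3.** Let $k^*(\epsilon,\gamma)$ be the least budget that allows error below $\epsilon$, with probability at least $3/4$, on all of $\mathcal C$. The length of the experiment may be any finite number depending only on $\epsilon$ and $\gamma$.

**Theorem 3.** There are absolute constants $c_1,c_2,\epsilon_0>0$ such that, for $\gamma\in[1/2,1)$ and $\epsilon\le\epsilon_0$,
$$
c_1\frac{\ln(1/\epsilon)}{\sqrt{1-\gamma}}\le k^*(\epsilon,\gamma)\le c_2\frac{\ln(1/\epsilon)}{\sqrt{1-\gamma}} . \tag{5}
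$$
Moreover, for every fixed $\gamma\in(0,1)$,
$$
\lim_{\epsilon\to0}\frac{k^*(\epsilon,\gamma)}{\ln(1/\epsilon)}=\frac1{\operatorname{arccosh}(1/\gamma)} . \tag{6}
$$

Running $\mathcal M^-$ directly and truncating its return uses on the order of $\ln(1/\epsilon)/(1-\gamma)$ dropouts. The dependence on the horizon can thus be reduced to its square root, and no further. In particular $k^*>0$ for small $\epsilon$, so no estimator has a size-independent guarantee from pre-dropout data alone.

The proof uses two published facts. First, the orthonormal polynomials $q_i$ for counting measure on $\{0,\dots,t\}$ satisfy [18, §2.8]
$$q_i(0)^2=\frac{(2i+1)\,t!^2}{(t+i+1)!\,(t-i)!},\qquad 0\le i\le t.$$
With $R_i(t)=\binom{2t}{t+i}/\binom{2t}{t}$, the right side equals $R_i(t)-R_{i+1}(t)$. Let $e_0$ be the indicator of 0, and let $q$ be its orthogonal projection onto polynomials of degree less than $K$. Telescoping gives
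$$
\|e_0-q\|_2^2=R_K(t). \tag{7}
$$

Second, there is an absolute $c_0>0$ such that the following holds [12], [13]. If $2^{-H}\le e^{-\ell}\le1/3$, then a real polynomial that approximates the indicator of the origin on $\{0,1\}^H$ to within $e^{-\ell}$ has degree at least $c_0\sqrt{H\ell}$.

*Proof of Theorem 3.* Write $K=k+1$ and $\eta_0=\operatorname{arccosh}(1/\gamma)$.

*Upper bounds.* Expand $f_t(\lambda)=\sum_{j=0}^tf_{t,j}\lambda^j$. Lemma 1 and Parseval's identity give $\sum_jf_{t,j}^2\le8$. The coefficient $f_{t,j}$ sums the terms that have $I-\Pi$ at exactly $j$ of the $t$ steps and $\Pi$ at the others.

Trigger dropouts at a uniformly random set of $i\le\min\{k,t\}$ of these steps. Each remaining step carries $I=\Pi+(I-\Pi)$. A term therefore appears exactly when its $j$ steps avoid the chosen set. The mean reward at time $t$ is
$$
Y_{t,i}=\sum_jf_{t,j}\binom{t-j}{i}\Big/\binom ti .
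$$
The weight on $f_{t,j}$ is a polynomial in $j$ of degree exactly $i$. Hence $\sum_jq(j)f_{t,j}$ is a linear combination of the $Y_{t,i}$, with coefficients independent of the system. By (7) and Cauchy–Schwarz, it is within $\sqrt{8R_K(t)}$ of $f_{t,0}$.

Recall that $J=(1-\gamma)\sum_t\gamma^tf_{t,0}$. Truncate this sum and estimate the finitely many $Y_{t,i}$ by sample means. With a length independent of the system, this attains any error greater than
$$
\mathcal E_K=\sqrt8\,(1-\gamma)\sum_{t\ge K}\gamma^t\sqrt{R_K(t)} .
$$

For $t\ge K$ we have $R_K(t)=\prod_{i<K}\frac{t-i}{t+i+1}\le e^{-K^2/(2t)}$. Also, $\gamma^{t/2}e^{-K^2/(4t)}\le e^{-K\sqrt{(1-\gamma)/2}}$ by the arithmetic–geometric mean inequality. Thus
$$\mathcal E_K\le2\sqrt8\,e^{-K\sqrt{(1-\gamma)/2}},$$
which proves the upper bound in (5).

For $0<\eta<\eta_0$, the binomial theorem and $\binom{2t}{t}\ge4^t/(2t+1)$ give
$$R_K(t)\le(2t+1)(\cosh\eta)^{2t}e^{-2\eta K}.$$
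Since $\gamma\cosh\eta<1$, we get $\mathcal E_K=O_{\gamma,\eta}(e^{-\eta K})$. Letting $\eta\uparrow\eta_0$ proves the upper bound in (6).

*Lower bounds.* Identify subsets $E\subseteq\{1,\dots,H\}$ with points of $\{0,1\}^H$. Suppose that $\Gamma$ is a function on these subsets with $\|\Gamma\|_1=1$ and $\Gamma(\emptyset)>0$, orthogonal to all polynomials of degree at most $k$. Set
$$
\psi(\mathbf z)=\sum_E\Gamma(E)\prod_{t\in E}z_{t-1}z_t .
$$
Then $\sum_A|\hat\psi(A)|=1$ and $\hat\psi(\emptyset)=\Gamma(\emptyset)$.

If $\mathbf z$ changes sign on a set $S$ of at most $k$ times, the product equals $(-1)^{|E\cap S|}$. This has degree at most $k$ in $E$, so $\psi(\mathbf z)=0$. Every input seen under budget $k$ is of this form. Applying Lemma 2 with $\delta=0$, and choosing $m$ after the length of the experiment, gives
$$
k^*(\epsilon,\gamma)>k\quad\text{whenever}\quad\epsilon\le\kappa_H\Gamma(\emptyset)/4 . \tag{8}
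$$

For (5), put $\ell=\frac14\ln\frac1{128\epsilon}$, which is at least 2 for small $\epsilon$. Take $H=\lceil\ell/(1-\gamma)\rceil\ge2\ell$. For $k<c_0\sqrt{H\ell}$, the degree bound and linear programming duality supply a function $\Gamma$ with $\Gamma(\emptyset)\ge e^{-\ell}$. Since $\gamma\ge e^{-2(1-\gamma)}$ for $\gamma\geq 1/2$,
$$\kappa_H\ge\frac{e^{-2\ell}}{32(\ell+1)}\ge\frac{e^{-3\ell}}{32}.$$
Now (8) gives $k^*\ge c_0\ell/\sqrt{1-\gamma}$.

For (6), take $H=\lceil K/\tanh\eta_0\rceil$, and let $q$ be as in (7) with $t=H$. Choose $\Gamma(E)$ proportional to $(e_0-q)(|E|)/\binom H{|E|}$. Averaging a polynomial of degree at most $k$ over sets of size $j$ gives a polynomial of degree at most $k$ in $j$. Thus $\Gamma$ has the required orthogonality. Since $(e_0-q)(0)=R_K(H)$, Cauchy–Schwarz gives
$$\Gamma(\emptyset)\ge\sqrt{R_K(H)/(H+1)} .$$

Let $X$ be binomial with $2H$ trials and success probability $(1+\tanh\eta_0)/2$. Then
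$$
R_K(H)\ge4^{-H}\binom{2H}{H+K}=\gamma^{-2H}e^{-2\eta_0K}\Pr(X=H+K).
$$
The mean of $X$ is within 1 of $H+K$, so Stirling's formula shows that this probability has order $H^{-1/2}$ for fixed $\gamma$. Hence $\kappa_H\Gamma(\emptyset)\ge e^{-\eta_0K-O_\gamma(\ln K)}$, and (8) completes the proof. ∎

## V. Examples

The claim in [1] allows $z$ to be correlated with $x$ under unconditional marginalization, and it concerns a single initial state. Either feature can force an exponentially long experiment, even when transient dropouts are available.

**Proposition 1.** Fix $\rho\in[0,1)$ and let $\gamma=1-1/H$. Consider either of these settings:

- **(a)** $\nu$ is the unconditional stationary distribution of $z$ and $C=2$, but Assumption 2 is not required.
- **(b)** $\mu$ is uniform and Assumption 2 holds, but $d$ is a point mass.

There is $c_3>0$, depending on $\rho$, such that for large $H$ each setting contains two ergodic single-action systems of $O(H)$ binary agents with the following properties. They share $d$ and the reward, and their values differ by at least $1/6$. Under any experiment of rate $\rho$ and length $T\le e^{c_3H}$, their observations are within $o(1)$ in total variation.

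*Proof.* Both constructions use an output $v$ with reward $(1+v)/2$ and a register $\xi\in\{\pm1\}^{H+1}$. The two systems are indexed by $b=\pm1$.

Put $\eta=(1-\rho)/8$. Call $\xi$ *rough* if it has more than $(\rho/2+2\eta)H$ sign changes. A uniform register is rough with probability $1-o(1)$. Suppose instead that all but one of its possible changes have conditional probability at most $\rho/2+\eta$. Then, for large $H$, it is rough with probability at most $e^{-\eta^2H}$ by the Azuma–Hoeffding inequality.

(a) Let $z$ change sign with probability $\eta$ at each step. Let $\xi_0'=z$ and $\xi_j'=\xi_{j-1}$ for $j\geq1$. Draw $v'$ with mean $b/2$ if $\xi$ is rough, and with mean zero otherwise. Every state is reachable from every other, and the all-ones state has a self-loop. Under $d$, let $\xi$ be stationary and let $v$ be an independent fair sign. Then $d\le2\bar\mu$.

After dropout, the register is uniform from time $H+1$ onward. The values therefore differ by at least $(1-o(1))\gamma^{H+2}/2$, which tends to $1/(2e)>1/6$.

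In an experiment, the two systems behave identically until the register is rough. Each possible sign change has conditional probability at most $\rho/2+\eta$, except the one joining the initial register to $z_0$. A union bound over trajectory indices and times bounds the total variation by $T^2e^{-\eta^2H}$.

(b) Keep $z$ fixed, let $\xi_0'=\xi_Hz$, and shift the rest of the register as before. Add a counter that increments modulo $2^H$. Keep $v$ fixed, except that it is multiplied by $b$ when the counter equals $H+1$ and $\xi$ is rough. This update is a bijection. Follow it by flipping each bit independently with probability $e^{-H}$. The chain is then ergodic with uniform $\mu$.

Start with the counter at zero and with $v$ and all $\xi_j$ equal to 1. In the absence of noise, the register at time $H+1$ holds $z_H,\dots,z_0$. After dropout it is rough with probability $1-o(1)$, so the difference in values tends to $1/e$.

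In an experiment with $T<2^H$, the systems agree unless noise occurs or this register is rough in some trajectory. This has probability at most $T(Ne^{-H}+e^{-\eta^2H})$. Taking $c_3=\eta^2/3$ handles both cases. ∎

## VI. Conclusion

Pre-dropout trajectories alone cannot give a confidence bound for the post-dropout value that is independent of system size. Transient dropouts restore such a bound when marginalization preserves the stationary distribution and the initial distribution is diffuse. For on-policy evaluation, a rate cap $\rho$ gives the optimal horizon-free exponent $\frac1\pi\arcsin\frac\rho{2-\rho}$, and the required number of dropouts per trajectory grows as the square root of the horizon. The factor $\sqrt{\ln n}$ between Theorems 1 and 2 remains open, as does the best dependence on $C$ and $W$.
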